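# Low-Rank Function Approximation at Initialization for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vodrahalli et al. (2022) proposed initializing a low-rank network by approximating the function computed by a random full-rank network. They then replaced this objective by a separate problem for each layer. We determine the value of the original objective, and the cost of the replacement, up to universal constants. For a wide He-initialized ReLU network of depth $L$ with Gaussian inputs, the best network of rank scale $\alpha$ explains a fraction $\Theta(\min\{\alpha,\,L^{-1}(1-\alpha)^{-3/2}\})$ of the output variance. Layerwise rules, including spectral initialization and the exact layerwise optimum, exceed the optimal error by a factor $\Omega(L^{2/3})$ at every rank scale. Their correlation with the target decays exponentially with depth. If ranks may instead decrease with depth, an average rank scale of $\tilde O(L^{-1/2})$ explains 99% of the variance. Our main tool is a Gaussian equivalence for deep networks that holds simultaneously for all input subspaces, including those chosen after seeing the weights.

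## 1 Introduction

Factorizing each weight matrix into two thin matrices makes a network cheaper to train and to run. It also removes the standard choices of initialization, which were designed for full-rank layers. A natural remedy is to sample a full-rank network and start from a low-rank network that imitates it. We study how well such an imitation can succeed when the network is deep.

### 1.1 Initializing Factorized Networks

Spectral initialization (Khodak et al., 2021) truncates the SVD of each sampled matrix. Vodrahalli et al. (2022) argue for matching functions instead of parameters. Their *function approximation at initialization* minimizes the squared distance between the two networks on Gaussian inputs. For tractability they solve this problem for each layer separately, which gives *nonlinear low-rank approximation* (NLRA). Their theory concerns one layer, and they list extensions to greater depth as future work. To our knowledge, the end-to-end optimum has not been estimated, or compared with its layerwise substitute.

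### 1.2 Low-Rank Compression Theory

Zhang and Saab (2025) prove recovery guarantees when the pre-activations are assumed to be approximately low-rank. Mohammadigohari and Mücke (2026) bound compression errors by the spectral tails of feature covariances. Wang, Wang and Ziyin (2026) give compressed widths that are independent of the original width but grow with the input dimension. In our setting the input dimension equals the width, no low-rank structure is assumed, and we also seek lower bounds.

### 1.3 Random Network Theory

Inner products in a wide random network follow a kernel recursion (Cho and Saul, 2009; Daniely et al., 2016). For ReLU, correlations approach one at rate $L^{-2}$ (Hayou et al., 2019). Nait Saada and Tanner (2023) extend the recursion to random low-rank layers. Gaussian equivalence is known in several forms for shallow and deep random features (Hu and Lu, 2023; Fan and Wang, 2020; Schröder et al., 2023).

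These results evaluate a network on inputs that are independent of its weights. An optimal approximation selects an input subspace, with order $n^2$ degrees of freedom, after seeing every weight. Controlling this choice is our main difficulty.

### 1.4 Contributions

We ask two questions:

1. *How much of a deep random ReLU network can a low-rank network reproduce?*
2. *How much is lost by approximating each layer on its own?*

We obtain:

1. The order of the optimal error and of the optimal explained variance, for all depths $L\ge2$ and all rank scales (Theorem 3.1).
2. A lower bound for arbitrary functions of weight-dependent linear features (Theorem 3.2).
3. The order of the best layerwise error, and exponential decorrelation for layerwise rules (Theorem 3.3 and Corollary 3.4).
4. A rank schedule that reproduces a network of width $n$ with $\tilde O(n^2\sqrt L)$ parameters in place of $n^2L$ (Theorem 3.5 and Corollary 3.6).

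### 1.5 Paper Outline

Section 2 defines the objectives and gives two algorithms. Section 3 states the results, Section 4 discusses them, and Section 5 concludes. Full proofs are in Appendix A.

## 2 End-to-End and Layerwise Approximation

### 2.1 The End-to-End Objective

Let $W_1,\dots,W_L$ be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries, and let $\sigma(t)=\sqrt2\max(t,0)$. The target is $f=f_L$, where
$$f_0(x)=x,\qquad f_l(x)=\sigma(W_lf_{l-1}(x)),\qquad x\sim\mathcal N(0,I_n).$$
This is He initialization with the factor $\sqrt2$ moved into the activation. An approximating network $g=g_L$ is defined in the same way from matrices $Y_1,\dots,Y_L$.

For vectors, write $\langle h,h'\rangle=h^\top h'/n$ and $|h|^2=\langle h,h\rangle$. The unnormalized Euclidean norm is $\|\cdot\|_2$. For maps, write $\|F\|^2=\mathbb E_x|F(x)|^2$.

**Problem 2.1 (Deep NLRA).** Fix a rank scale $\alpha\in(0,1)$, and put $r=\lfloor\alpha n\rfloor$ and $\delta=1-\alpha$. Determine
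$$\mathrm{opt}=\inf_{\operatorname{rank}Y_l\le r}\|f-g\|^2\qquad\text{and}\qquad \mathrm{EV}=1-\frac{\mathrm{opt}}{V},\quad\text{where } V=\|f-\mathbb E_xf\|^2 .$$

For $L=1$ this is NLRA, up to normalization. For large $L$ the explained variance EV is the more informative quantity, because a constant function already has error $V$, which is of order $L^{-2}$.

Throughout, $n\to\infty$ with $L$ and the rank scales fixed, and $o(1)$ denotes convergence to zero in probability. The constants $c,C>0$ are universal. We write $A\lesssim B$ for $A\le CB+o(1)$, and $A\asymp B$ when both directions hold.

The ReLU kernel, denoted $\sqrt h$ by Vodrahalli et al., is
$$\kappa(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi}.$$
Let $K_l$ be its $l$-fold iterate, and set
$$q_l=K_l(0),\qquad v_l=1-q_l,\qquad p_l=K_l'(0)=\prod_{j<l}\kappa'(q_j).$$
Let $\varepsilon$ be the limiting fraction of $\|W_l\|_F^2$ discarded by the rank-$r$ SVD. We will see that $V=v_L+o(1)\asymp L^{-2}$ and $\varepsilon\asymp\delta^3$.

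### 2.2 Layerwise Rules

**Definition 2.2 (Layerwise Rule).** Nonzero matrices $Y_l$ of rank at most $r$ form a *layerwise rule* if:

1. The pairs $(W_l,Y_l)$ are independent across layers.
2. $(W_lO,Y_lO)$ has the law of $(W_l,Y_l)$ for every orthogonal $O$.
3. $\|Y_l\|_{\rm op}/\|Y_l\|_F=o(1)$.

Spectral initialization and products of independent Gaussian factors are layerwise rules. So is the exact NLRA minimizer, with ties broken in a rotation-invariant way (Lemma A.8).

### 2.3 Two Initializations That Use the Earlier Layers

The mean activations can be approximated without sampling inputs. Define, coordinatewise,
$$a_l(b)=\mathbb E_{Z\sim\mathcal N(0,v_l)}\sigma(b+Z),\qquad \mu_0=0,\qquad b_{l+1}=W_{l+1}\mu_l,\qquad \mu_{l+1}=a_l(b_{l+1}).$$
Put $\hat\mu_l=\mu_l/\|\mu_l\|_2$ and $\hat\mu_0=0$.

**Algorithm 1 (Mean-Corrected Spectral Initialization).** For $l=1,\dots,L$:

1. Compute the rank-$(r-1)$ truncated SVD $\hat W_l$ of $W_l$.
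2. Return $Y_l=\hat W_l+(W_l-\hat W_l)\hat\mu_{l-1}\hat\mu_{l-1}^\top$.

**Algorithm 2 (Activation PCA).** Given rank scales $\alpha_l\in(0,1]$, for $l=1,\dots,L$:

1. Compute the projector $P_l$ onto the top $\lfloor\alpha_ln\rfloor$ eigenvectors of $\mathbb E_xf_{l-1}f_{l-1}^\top$.
2. Return $Y_l=W_lP_l$.

Algorithm 1 is a low-rank analogue of bias correction in quantization (Nagel et al., 2019). Algorithm 2 is a variant of data-driven compression (Zhang et al., 2016). Our contribution to both is the analysis.

## 3 Deep Nonlinear Low-Rank Approximation

### 3.1 The End-to-End Optimum

**Theorem 3.1 (Value of Deep NLRA).** For all $L\ge2$ and $\alpha\in(0,1)$,
$$\mathrm{opt}\asymp\min\{\delta^3,\,L^{-2}\},\qquad \mathrm{EV}\asymp\min\Big\{\alpha,\ \frac1{L\,\delta^{3/2}}\Big\}.$$
Algorithm 1 has error $\lesssim\delta^3$ at every depth.

In particular, $\mathrm{EV}\asymp1/L$ on the whole range $1/L\le\alpha\le0.99$. Raising the rank from $n/L$ to $0.99n$ gains only a constant factor.

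The impossibility half of the theorem uses only the rank of the first layer.

**Theorem 3.2 (Functions of Few Linear Features).** Let $P$ range over orthogonal projectors of rank $r$ and $G$ over measurable maps, both allowed to depend on all the weights. Then
$$\inf_{P,G}\ \mathbb E_x|f(x)-G(Px)|^2\ \ge\ \max\big\{1-K_{L-1}(1-\varepsilon/6),\ (1-C\alpha)v_L\big\}-o(1).$$

*Sketch.* Split each $f_l$ into an affine part and a nonlinear part. A subspace can be aligned with the affine part. We show that it cannot exploit the next weight matrix on the nonlinear part. The unexplained nonlinear variance therefore shrinks no faster than the kernel recursion allows.

For a matching construction, run Algorithm 1 for about $\delta^{-3/2}$ layers and replace the remaining layers by an affine map.

### 3.2 Lower Bounding the Gap: Layerwise vs. End-to-End

**Theorem 3.3 (Layerwise Rules).** Every layerwise rule satisfies
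$$\inf_{\lambda\in\mathbb R}\|f-\lambda g\|^2\gtrsim\min\{L\delta^3,\ \delta^2\},$$
and spectral initialization attains this order. Every layerwise rule also satisfies
$$\frac{|\mathbb E_x\langle f-\mathbb E_xf,\ g-\mathbb E_xg\rangle|}{\|f-\mathbb E_xf\|\,\|g-\mathbb E_xg\|}\lesssim e^{-cL\delta}.$$

The second bound shows that, at a fixed rank scale, recentering and rescaling the output does not repair a layerwise rule.

**Corollary 3.4 (Price of the Layerwise Objective).** For $L\ge2$ and every $\alpha$, every layerwise rule has $\inf_\lambda\|f-\lambda g\|^2\gtrsim L^{2/3}\,\mathrm{opt}$. For $\alpha\le1/2$ the factor is of order $L^2$.

*Proof.* The ratio of the bounds in Theorems 3.3 and 3.1 is $\min\{L,1/\delta\}$ when $\delta\le L^{-2/3}$, and $L^2\delta^2$ otherwise. ∎

### 3.3 Rank Schedules

Late layers are much more compressible than the first.

**Theorem 3.5 (Compressing Late Layers).** Algorithm 2 satisfies
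$$\|f-g\|^2\lesssim\sum_{l:\ \alpha_l<1}\exp\big(-c\,(\alpha_l^2\,l)^{2/3}\big).$$

*Sketch.* At layer $l$, only about $n/l$ neurons change sign with appreciable probability. The contributions of recent layers therefore span few dimensions. Older contributions pass through a long product of random matrices, which is nearly low-rank.

**Corollary 3.6 (Square-Root Schedule).** Let $L\ge2$, $\eta\in(0,1)$ and $\Lambda=C\log^{3/4}(L/\eta)$. With $\alpha_l=\min\{1,\Lambda/\sqrt l\}$, Algorithm 2 has error at most $\eta V+o(1)$. The average rank scale is at most $2\Lambda/\sqrt L$.

*Proof.* Taking $C$ large makes every term in Theorem 3.5 at most any prescribed power of $\eta/L$. Also $\sum_{l\le L}l^{-1/2}\le2\sqrt L$. ∎

## 4 Discussion

The results give three different answers to how much rank is needed for error $V/2$.

| Initialization | Rank scale |
|---|---|
| Best rescaled layerwise rule | $1-\Theta(L^{-1})$ |
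| End-to-end optimum, common rank | $1-\Theta(L^{-2/3})$ |
| Algorithm 2, decreasing ranks | $O(L^{-1/2}\log^{3/4}L)$ on average |

Vodrahalli et al. use common rank scales between $0.05$ and $0.25$. In our model, no initialization at those scales explains more than $O(1/L)$ of the variance. The third row is consistent with the practice of leaving early layers unfactorized (Wang et al., 2021).

Our model has square layers, Gaussian inputs and an $n$-dimensional output. It has no normalization or skip connections, and the width tends to infinity first. We report no experiments and make no claim about accuracy after training.

## 5 Conclusion

We found the order of the optimum of function approximation at initialization for deep ReLU networks. Layerwise approximation misses it by a polynomial factor in depth, and a decreasing rank schedule does far better than any common rank of the same cost. It remains open to (1) find the optimal schedule, (2) treat scalar outputs and residual architectures, and (3) let the depth grow with the width.

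## A Proofs

### A.1 Background on Gaussian and Hermite Analysis

For a function $F$ of a standard Gaussian vector, the Poincaré inequality gives $\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2$. If $F$ is $\Lambda$-Lipschitz, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2\Lambda^2}$.

With probability tending to one, $\|W_l\|_{\rm op}\le3$ for all $l$. On this event the maps of $x$ considered below, except the layerwise networks of Section A.6, are $C_L$-Lipschitz and bounded by $C_L(1+|x|)$. Here $C_L$ depends only on $L$. An $o(1)$ estimate for their inner products at a random input can therefore be averaged over the input.

The singular values of $W_l$ have limiting density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. Its $t$-quantile lies between $\pi t/2$ and $2t$, so $\varepsilon\asymp\delta^3$. By the Eckart–Young theorem,
$$\sup_{\operatorname{rank}P=r}\tfrac1n\|W_lP\|_F^2=1-\varepsilon+o(1).\tag{1}$$

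For standard Gaussians with correlation $s$, we have $\mathbb E\sigma(Z)\sigma(Z')=\kappa(s)$. The Taylor coefficients of $\kappa$, and hence of $K_l$, are nonnegative and sum to one. Also $\kappa'(s)=1-\arccos(s)/\pi$. Since $\kappa(s)\ge s$, every centered Gaussian pair satisfies
$$\mathbb E(\sigma(Z)-\sigma(Z'))^2\le\mathbb E(Z-Z')^2.\tag{2}$$

If $Z,Z'$ have variance $v_l$ and covariance $s$, the Hermite expansion gives
$$\mathbb E\,\sigma(b+Z)\sigma(b+Z')=a_l(b)^2+a_l'(b)^2s+H_l(b,s),\qquad H_l(b,s)=\sum_{j\ge2}\frac{a_l^{(j)}(b)^2}{j!}s^j .$$
Extend $H_l(b,\cdot)$ as a constant beyond $v_l$. It is nondecreasing and 2-Lipschitz on $[0,\infty)$. Averaging over $b\sim\mathcal N(0,q_l)$ turns the left side into $\kappa(q_l+s)$. Hence, for $|s|\le v_l$,
$$\mathbb Ea_l(b)^2=q_{l+1},\qquad\mathbb Ea_l'(b)^2=\kappa'(q_l),\qquad\mathbb EH_l(b,s)=\kappa(q_l+s)-q_{l+1}-\kappa'(q_l)s.\tag{3}$$

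The value $H_l(b,v_l)$ is the error of the best affine fit to $\sigma(b+Z)$. Comparing with the fit $\sqrt2(b+Z)\mathbf 1_{b>0}$ gives
$$H_l(b,v_l)\le2\,\mathbb E(Z-|b|)_+^2\le v_le^{-b^2/2v_l},\qquad\text{so}\qquad \mathbb E_bH_l(b,v_l)\le v_l^{3/2}.\tag{4}$$

**Lemma A.1 (Iterating the Kernel).** Let $T(u)=1-\kappa(1-u)$, with iterates $T^l$. For $u\in(0,1]$ and $l\ge0$,
$$0.3u^{3/2}\le u-T(u)\le\tfrac13u^{3/2},\qquad T^l(u)\asymp(u^{-1/2}+l)^{-2},\qquad T^l(1)-T^l(u)\lesssim\frac{u^{-1/2}}{(l+1)^{3}}.$$
Moreover $v_l\asymp(l+1)^{-2}$ and $p_l\asymp(l+1)^{-3}$.

*Proof.* We have $T'(u)=1-\arccos(1-u)/\pi$ and $\sqrt{2u}\le\arccos(1-u)\le\frac\pi2\sqrt u$. Integration gives the first claim. That claim places $T(u)^{-1/2}-u^{-1/2}$ between two positive constants, which gives the second.

Both $T'(u)$ and $(T(u)/u)^{3/2}$ equal $1-\frac{\sqrt2}\pi\sqrt u+O(u)$, and both are bounded away from zero. Their logarithms thus differ by $O(u)$. Since $\sum_lT^l(u)\le C$, the chain rule yields
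$$(T^l)'(u)\asymp(T^l(u)/u)^{3/2}\asymp(1+l\sqrt u)^{-3}.$$
Integrating from $u$ to $1$ gives the third claim. Finally, $v_l=T^l(1)$ and $p_l=(T^l)'(1)$. ∎

### A.2 The Affine Part of the Network

Define
$$D_l=\operatorname{diag}a_{l-1}'(b_l),\qquad M_{l,k}=D_lW_l\cdots D_{k+1}W_{k+1},\qquad M_l=M_{l,0},$$
with $M_{l,l}=I$. Note that $0\preceq D_l\preceq\sqrt2I$. The nonlinear part of $f_l$ is
$$\xi_l(x)=f_l(x)-\mu_l-M_lx .$$

We repeatedly use the following form of the law of large numbers. Suppose finitely many vectors are independent of $W_l$. Given these vectors, the coordinates of their images under $W_l$ are i.i.d. Gaussian tuples whose covariance is the Gram matrix. Averages over neurons therefore equal Gaussian expectations up to $o(1)$.

**Lemma A.2 (Inner Products).**

(a) Let $x,x'$ be standard Gaussian vectors, independent of the weights, with cross-covariance $sI$. Up to $o(1)$, the three groups $\{\mu_l\}$, $\{M_lx,M_lx'\}$ and $\{\xi_l(x),\xi_l(x')\}$ are mutually orthogonal, and
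$$|\mu_l|^2=q_l,\qquad\langle M_lx,M_lx'\rangle=p_ls,\qquad\langle\xi_l(x),\xi_l(x')\rangle=K_l(s)-q_l-p_ls .$$
The last expression is at most $s^2$ in absolute value.

(b) Suppose $(h,x,W_1,\dots,W_k)$ is independent of the later weights, $|h|$ is bounded in probability, and $\langle h,\mu_k\rangle=o(1)$. Up to $o(1)$,
$$\langle M_{l,k}h,\mu_l\rangle=0,\qquad|M_{l,k}h|^2=\frac{p_l}{p_k}|h|^2,\qquad\langle M_{l,k}h,f_l(x)\rangle=\frac{p_l}{p_k}\langle h,f_k(x)\rangle .$$

*Proof.* Part (a) is clear for $l=0$. Assume it for $l$. A row of $W_{l+1}$ sends the five vectors to a limiting Gaussian tuple $(b,y,y',z,z')$. Its three groups are independent, and $Z=y+z$ has variance $v_l$.

The corresponding coordinates of $\mu_{l+1}$, $M_{l+1}x$ and $f_{l+1}(x)$ are $a_l(b)$, $a_l'(b)y$ and $\sigma(b+Z)$. If $(Z,y'')$ is a centered Gaussian pair independent of $b$, integration by parts gives
$$\mathbb E[\sigma(b+Z)\mid b]=a_l(b),\qquad\mathbb E[\sigma(b+Z)y''\mid b]=a_l'(b)\,\mathbb E[Zy''].$$
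These identities, (3), and $\mathbb E\sigma(b+y+z)\sigma(b+y'+z')=K_{l+1}(s)$ give every inner product at layer $l+1$. The bound $s^2$ follows from the Taylor coefficients of $K_l$.

For (b), use the same identities one layer at a time, with $y''$ the image of $M_{l,k}h$. Each layer multiplies the last two quantities by $\kappa'(q_l)$. ∎

Decompose $\xi_l=\sum_j\xi_l^{(j)}$ by Hermite degree. Part (a) gives $\sum_js^j\|\xi_l^{(j)}\|^2\le s^2+o(1)$ for every $s\in(0,1)$. Dividing by $s$ and letting $s\to0$, we get
$$\|\xi_l^{(0)}\|+\|\xi_l^{(1)}\|=o(1).\tag{5}$$
Together with (a), this shows that $\frac1n\|M_l\|_F^2=p_l+o(1)$, $\|\xi_l\|^2=v_l-p_l+o(1)$ and $V=v_L+o(1)$.

The next lemma adapts two familiar facts about Gaussian products. The top squared singular value grows linearly with the number of factors (Pennington et al., 2017), and volumes contract exponentially (Newman, 1986).

**Lemma A.3 (Singular Values).** Fix $t\in(0,1)$ and $m=l-k\ge1$. With probability tending to one, the $\lceil tn\rceil$-th largest singular value satisfies
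$$s_{\lceil tn\rceil}(M_{l,k})^2\le\frac{p_l}{p_k}\min\Big\{Cm,\ \frac{2e}te^{-mt/2}\Big\}.$$
Consequently, for $l\ge0$,
$$\sup_{\operatorname{rank}P=\lfloor tn\rfloor}\tfrac1n\|M_lP\|_F^2\asymp p_l\min\{1,t(l+1)\}.\tag{6}$$

*Proof.* Put $W_1'=W_1$. For $j\ge2$, let $W_j'$ agree with $W_j$ on $\mu_{j-1}^\perp$ and send $\hat\mu_{j-1}$ to a fresh $\mathcal N(0,I/n)$ vector. Given the earlier layers, $W_j'$ has the law of $W_j$ and is independent of $b_j$. The conditional law of $b_j$ depends only on $b_{j-1}$. Hence the $W_j'$ are i.i.d. and independent of all the $D_j$.

Let $M'$ be $M_{l,k}$ with each $W_j$ replaced by $W_j'$. The difference has rank at most $m$. Condition on the $D_j$. They satisfy $\frac1n\operatorname{tr}D_j^2=\kappa'(q_{j-1})+o(1)$, where $\kappa'(q_{j-1})\ge\frac12$. Write $p=p_l/p_k$.

*First bound.* Let $Z$ be a standard Gaussian vector and $Q=\sum_i\lambda_iZ_i^2$, with $\lambda_i\ge0$. Integration by parts gives $\mathbb EQ^d\le(\sum_i\lambda_i+2d\max_i\lambda_i)\,\mathbb EQ^{d-1}$. Each factor $D_jW_j'$ multiplies the squared norm of a vector by an independent variable of this form. Therefore
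$$(d/e)^d\,\mathbb E\|M'\|_{\rm op}^{2d}\le\mathbb E\|M'Z\|_2^{2d}\le(n+2d)^d\prod_j\Big(\frac{\operatorname{tr}D_j^2+4d}{n}\Big)^d.$$
Take $d=\lceil n/m\rceil$. Then $\mathbb E\|M'\|_{\rm op}^{2d}\le(e^9(m+2)p+o(1))^d$, and Markov's inequality applies.

*Second bound.* Take $d=\lceil tn\rceil-m$. Distinct $d\times d$ minors of $W_j'$ are uncorrelated, with second moment $d!/n^d$. The Cauchy–Binet formula and Maclaurin's inequality give
$$\mathbb E\,s_d(M')^{2d}\le\mathbb E\|\wedge^dM'\|_F^2\le\binom nd\prod_j\frac{d!}{n^d}\binom nd\Big(\frac{\operatorname{tr}D_j^2}n\Big)^d\le\Big(\frac et\,p\,e^{-mt/2}+o(1)\Big)^d .$$
The last step uses $\frac{d!}{n^d}\binom nd\le e^{-d(d-1)/2n}$. Apply Markov's inequality again.

*Proof of (6).* The case $l=0$ is trivial. For $l\geq 1$, the upper bound follows from the estimate on $\|M'\|_{\rm op}$ and from $\frac1n\|M_l\|_F^2=p_l+o(1)$.

For the lower bound, $\int_{4/l}^\infty\frac{2e}te^{-lt/2}dt\le1/e$. So the top $\min\{1,4/l\}$ fraction of singular values carries at least half of $\|M_l\|_F^2$. Any smaller top fraction carries at least a proportional share of that half. ∎

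### A.3 Gaussian Equivalence, Uniformly Over Subspaces

For a projector $P$, let $x^P=Px+(I-P)\tilde x$, where $\tilde x$ is an independent copy of $x$. The explained nonlinear variance is
$$\nu_l(P)=\big\|\mathbb E[\xi_l\mid Px]\big\|^2=\mathbb E\langle\xi_l(x),\xi_l(x^P)\rangle .$$
Fix $l$, and drop it from $\mu_l,M_l,\xi_l$. Let $w_i$ be the rows of $W_{l+1}$, and let $\tilde w\sim\mathcal N(0,I/n)$ be fresh.

**Lemma A.4 (Resampling).** Let $\psi:\mathbb R^5\to\mathbb R$ be bounded and Lipschitz. Define
$$\Psi(w,w';x,x')=\psi\big(w^\top\mu,\ w^\top Mx,\ w^\top Mx',\ w'^\top\xi(x),\ w'^\top\xi(x')\big),$$
$$\Delta(x,x')=\frac1n\sum_i\big[\Psi(w_i,w_i;x,x')-\mathbb E_{\tilde w}\Psi(w_i,\tilde w;x,x')\big].$$
Then $\sup_P|\mathbb E_{x,\tilde x}\Delta(x,x^P)|=o(1)$.

*Proof.* We may assume that $|\psi|\le1$ and that $\psi$ is 1-Lipschitz. Condition on $W_1,\dots,W_l$. Fix a large integer $N$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^N$. For $n\times N$ matrices $X,X'$, put
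$$\bar\Delta(X,X')=\mathbb E_\omega\Delta(X\omega,X'\omega),\qquad S(X)=\tfrac1n\,\mathbb E_\omega\,\xi(X\omega)\xi(X\omega)^\top .$$
Call $X$ *good* if $\|X\|_{\rm op}\le2\sqrt n$ and $\|S(X)\|_F\le2/N$.

*Step 1: removing $P$.* If $X$ has i.i.d. standard Gaussian entries, then $\|X\|_{\rm op}/\sqrt n\to1$. Lemma A.2(a) and bounded convergence give
$$\|S(X)\|_F^2=\mathbb E_{\omega,\omega'}\langle\xi(X\omega),\xi(X\omega')\rangle^2\le\mathbb E(\omega^\top\omega')^4+o(1)\le3/N^2+o(1).$$
So $X$ is good with conditional probability $1-o(1)$.

Let $\tilde X$ be an independent copy of $X$. For any $P$, the matrix $X^P=PX+(I-P)\tilde X$ is also standard Gaussian. For each $\omega$, the pair $(X\omega,X^P\omega)$ has the law of $(x,x^P)$. Thus $\mathbb E\Delta(x,x^P)=\mathbb E\bar\Delta(X,X^P)$, and
$$\sup_P|\mathbb E\Delta(x,x^P)|\le\sup_{X,X'\text{ good}}|\bar\Delta(X,X')|+o(1).$$

*Step 2: one good pair.* Let $\Pi$ project onto the span of $\mu$, the columns of $MX$ and $MX'$, and the top $N$ eigenvectors of each of $S(X)$ and $S(X')$. Its rank is at most $5N$. For $S\in\{S(X),S(X')\}$, goodness gives
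$$\operatorname{tr}(\Pi S)\le\sqrt{5N}\,\|S\|_F\le5N^{-1/2},\qquad\|\Pi^\perp S\Pi^\perp\|_{\rm op}\le\|S\|_F/\sqrt N\le2N^{-3/2}.$$

In $\bar\Delta$, replace the second arguments $w_i,\tilde w$ of $\Psi$ by $\Pi^\perp w_i,\Pi^\perp\tilde w$, and call the result $\Delta^*$. On the event $\|W_{l+1}\|_{\rm op}\le3$,
$$\frac1n\sum_i\mathbb E_\omega|w_i^\top\Pi\xi(X\omega)|\le3\sqrt{\operatorname{tr}(\Pi S(X))}.$$
The terms with $X'$ or $\tilde w$ obey the corresponding bounds. On this event, $|\bar\Delta-\Delta^*|\le CN^{-1/4}$ simultaneously for all good pairs.

The first three arguments of $\psi$ depend on $w_i$ only through $\Pi w_i$. Condition on these projections. Then $\Delta^*$ has mean zero, because $\Pi^\perp w_i$ has the law of $\Pi^\perp\tilde w$. By the operator norm bound, $\Delta^*$ is a Lipschitz function of the standard Gaussian vectors $(\sqrt n\,\Pi^\perp w_i)_{i\le n}$, with constant $2\sqrt2\,N^{-3/4}n^{-1/2}$. Therefore
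$$\mathbb P(|\Delta^*|>N^{-1/8})\le2\exp(-nN^{5/4}/16).$$

*Step 3: all good pairs.* The set of good matrices does not depend on $W_{l+1}$. It contains a $(\sqrt n/N)$-net in operator norm of size at most $(5N)^{nN}$. For large $N$ we have $N^{5/4}/16>2N\log(5N)$, so a union bound covers all pairs of net points. Moving to the nearest net points changes $\bar\Delta$ by at most $C_L/N$.

Hence the supremum over good pairs is at most $CN^{-1/8}+C_L/N$ with probability tending to one. Let $N\to\infty$. ∎

**Lemma A.5 (Recursion for the Explained Variance).** Let $t_i=\|PM_l^\top w_i\|_2^2$. Uniformly in $P$, we have $\max_it_i\le p_l+o(1)$ and
$$\nu_{l+1}(P)=\kappa'(q_l)\,\nu_l(P)+\frac1n\sum_iH_l\big(b_{l+1,i},\ t_i+\nu_l(P)\big)+o(1).$$

*Proof.* Gaussian concentration and a union bound give $\max_i\big|\|M^\top w_i\|_2^2-p_l\big|=o(1)$. This proves the first claim.

The $i$-th coordinate of $\xi_{l+1}(x)$ is $\chi(w_i^\top\mu,\,w_i^\top Mx,\,w_i^\top\xi(x))$, where
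$$\chi(b,y,z)=\sigma(b+y+z)-a_l(b)-a_l'(b)y .$$
Uniformly in $b$, this function is Lipschitz in $(y,z)$ and bounded by $C(1+|y|+|z|)$.

We claim that Lemma A.4 holds for $\psi=\chi(b,y,z)\chi(b,y',z')$. It applies once $\chi$ is multiplied by a Lipschitz cutoff at radius $\tau$. By Cauchy–Schwarz, the cutoff errors are controlled by mean squares involving only one input. These do not depend on $P$. They converge to Gaussian expectations that vanish as $\tau\to\infty$, which proves the claim.

So, in computing $\nu_{l+1}(P)$, we may take $(z,z')=(\tilde w^\top\xi(x),\tilde w^\top\xi(x^P))$. Given the inputs, this pair is Gaussian. Its covariance $\Gamma$ is the Gram matrix of $\xi(x)$ and $\xi(x^P)$. By the Poincaré inequality, the entries of $\Gamma$ have variance at most $C_L/n$, uniformly in $P$. Coupling through matrix square roots, we may replace $\Gamma$ by $\mathbb E\Gamma$ at cost $o(1)$.

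Now $(z,z')$ is independent of $(y,y')=(w_i^\top Mx,w_i^\top Mx^P)$. The two pairs have covariances $\nu_l(P)$ and $t_i$, and $Z=y+z$ has variance $v_l+o(1)$. Write
$$\chi=\big[\sigma(b+Z)-a_l(b)-a_l'(b)Z\big]+a_l'(b)z.$$
At variance $v_l$, the bracket has only Hermite degrees two and higher, so it is orthogonal to all linear terms. Hence
$$\mathbb E\,\chi(b,y,z)\chi(b,y',z')=H_l(b,t_i+\nu_l(P))+a_l'(b)^2\nu_l(P)+o(1),$$
uniformly in $b$, $i$ and $P$. Average over $i$ and use (3). ∎

### A.4 Proof of Theorem 3.2

The best $G$ is the conditional expectation. Put $u_l=v_l-p_l-\nu_l(P)$. By (5), uniformly in $P$,
$$\big\|f-\mathbb E[f\mid Px]\big\|^2=v_L-\tfrac1n\|M_LP\|_F^2-\nu_L(P)+o(1)\ \ge\ u_L-o(1).\tag{7}$$

*First bound.* We have $\nu_0=0$, $b_1=0$ and $H_0(0,t)\le tH_0(0,1)$. Also $H_0(0,1)=\frac12-\frac1\pi=v_1-p_1$. Lemma A.5 and (1) give
$$u_1\ge(\tfrac12-\tfrac1\pi)\varepsilon-o(1)\ge\varepsilon/6-o(1).$$

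For $l\ge1$, replace each $t_i$ in Lemma A.5 by its upper bound $p_l+o(1)$. The average $\frac1n\sum_iH_l(b_{l+1,i},s)$ converges uniformly in $s$, because it is Lipschitz in $s$. By (3),
$$\nu_{l+1}\le\kappa(q_l+p_l+\nu_l)-q_{l+1}-p_{l+1}+o(1).$$
Equivalently, $u_{l+1}\ge T(u_l)-o(1)$. Since $T$ is increasing and continuous,
$$u_L\ge T^{L-1}(\varepsilon/6)-o(1)=1-K_{L-1}(1-\varepsilon/6)-o(1).$$

*Second bound.* We may assume $\alpha\le\frac12$, so that $\varepsilon\ge c$. For $l\ge1$, the first bound and Lemma A.1 then give
$$\nu_l\lesssim T^{l-1}(1)-T^{l-1}(\varepsilon/6)\lesssim p_l .$$
The series for $H_l$ gives $H_l(b,s)\le(s/v_l)^2H_l(b,v_l)$. By (6),
$$\frac1n\sum_it_i=\frac1n\|W_{l+1}M_lP\|_F^2\lesssim\alpha(l+1)p_l.$$
Using $(t_i+\nu_l)^2\le2t_i^2+2\nu_l^2$ and both parts of (4),
$$\frac1n\sum_iH_l(b_{l+1,i},t_i+\nu_l)\lesssim\frac{p_l}{v_l}\cdot\frac1n\sum_it_i+\frac{\nu_l^2}{\sqrt{v_l}}\lesssim\alpha p_l+\frac{\nu_l}{(l+1)^2}.$$

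Divide Lemma A.5 by $p_{l+1}=\kappa'(q_l)p_l\ge p_l/2$ to obtain
$$\frac{\nu_{l+1}}{p_{l+1}}\le\Big(1+\frac C{(l+1)^2}\Big)\frac{\nu_l}{p_l}+C\alpha+o(1).$$
The product of the multipliers is bounded, so $\nu_L\lesssim\alpha Lp_L\lesssim\alpha v_L$. By (6), the same bound holds for $\frac1n\|M_LP\|_F^2$. Substitute both into (7). ∎

### A.5 Proof of Theorem 3.1

A rank-$r$ network depends on $x$ only through $Y_1x$. Theorem 3.2, Lemma A.1 and $v_L\le T^{L-1}(1)$ therefore give
$$\mathrm{opt}\gtrsim(\varepsilon^{-1/2}+L)^{-2},\qquad\mathrm{EV}\lesssim\alpha,\qquad\mathrm{EV}\lesssim\frac{T^{L-1}(1)-T^{L-1}(\varepsilon/6)}{v_L}\lesssim\frac1{L\sqrt\varepsilon}.$$
Since $\varepsilon\asymp\delta^3$, it remains to construct matching networks. Let $C_0=\sum_{l\ge0}v_l<\infty$.

**Lemma A.6 (Error of Algorithm 1).** For every $k$, we have $\|f_k-g_k\|^2\le C_0\varepsilon+o(1)$.

*Proof.* Let $h=f_{l-1}(x)$, $h'=g_{l-1}(x)$ and $R=W_l-\hat W_l$. A superscript $\perp$ denotes projection onto $\mu_{l-1}^\perp$. Then
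$$W_lh-Y_lh'=W_l(h-h')+Rh'^\perp .$$
The matrices $W_l^\top W_l$ and $W_l^\top R=R^\top R$ are bounded, rotation-invariant and independent of $h,h',\mu_{l-1}$. Their normalized traces tend to $1$ and $\varepsilon$. Hence, up to $o(1)$,
$$|W_lh-Y_lh'|^2=|h-h'|^2+\varepsilon\big(|h^\perp|^2-|h^\perp-h'^\perp|^2\big)\le|h-h'|^2+\varepsilon v_{l-1}.$$

The law of the pair $(W_lh,Y_lh')$ is invariant under common rotations. Its coordinate averages are therefore asymptotically those of a centered Gaussian pair. By (2), applying $\sigma$ increases the squared distance by at most $o(1)$. Sum over $l$. ∎

**Lemma A.7 (Linear Readout).** Let $1\le k<L$, and let $B$ have rank $d\le\min\{r,n/2\}$. Any rank-$r$ network $g_k$ extends to a rank-$r$ network $g$ of depth $L$ with $\|f-g\|\le\|f-Bg_k\|$.

*Proof.* Since $f\ge0$, it suffices to implement $(Bg_k)_+$. If $k=L-1$, take $Y_L=B/\sqrt2$.

Otherwise, factor $B=B_1B_2$ through $\mathbb R^d$. Let $J=(I_d,-I_d,0)^\top$, so that $J^\top(Jy)_+=y$. For the remaining layers use $JB_2,\ JJ^\top,\dots,JJ^\top,\ B_1J^\top$, each divided by $\sqrt2$. ∎

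Choose a universal $\delta_0\le\frac12$ such that $C_0\varepsilon\le\frac14$ whenever $\delta\le\delta_0$.

*Case $\delta>\delta_0$.* Let $U$ contain the top $d=\lfloor\alpha n/3\rfloor$ right singular vectors of $M_L$, and take $Y_1=JU^\top/\sqrt2$. Both $y=U^\top x$ and $\theta=\sqrt{\pi/2}\,\|y\|_1/d$ are linear functions of $g_1(x)$. Moreover $\mathbb E(\theta-1)^2\to0$.

Apply Lemma A.7 with $Bg_1=\theta\mu_L+M_LUy$, where $B$ has rank at most $d+1$. By (5), the error is at most $v_L-\frac1n\|M_LU\|_F^2+o(1)$. By (6),
$$\mathrm{EV}\gtrsim\frac{p_L}{v_L}\min\{1,\alpha L\}\gtrsim\min\Big\{\alpha,\frac1{L\delta^{3/2}}\Big\}.$$

*Case $\delta\le\delta_0$.* Let $k$ be the largest index in $\{1,\dots,L-1\}$ with $v_k\ge2C_0\varepsilon$. It exists because $v_1>\frac12$. Lemma A.1 gives $k\gtrsim\min\{L,\varepsilon^{-1/2}\}$.

Build $g_k$ by Algorithm 1, and set
$$\theta(x)=\frac{\langle\mu_k,g_k(x)\rangle}{\mathbb E_x\langle\mu_k,g_k\rangle}.$$
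The denominator is at least $q_k-\frac12\sqrt{q_k}-o(1)$. This is bounded away from zero, because $q_k\ge1/\pi$. The Poincaré inequality gives $\mathbb E_x(\theta-1)^2=o(1)$.

Let $\Pi$ project onto an independent, uniformly random subspace of $\mu_k^\perp$ of dimension $\lfloor n/4\rfloor$. Apply Lemma A.7 with $Bg_k=\theta\mu_L+M_{L,k}\Pi g_k$. Write $\perp$ for projection onto $\mu_k^\perp$. By Lemma A.2(b), up to $o(1)$,
$$\begin{aligned}\|f-Bg_k\|^2&=v_L-\frac{p_L}{p_k}\,\mathbb E_x\big[2\langle\Pi g_k,f_k\rangle-|\Pi g_k|^2\big]\\&=v_L-\frac{p_L}{4p_k}\big(\|f_k^\perp\|^2-\|f_k^\perp-g_k^\perp\|^2\big).\end{aligned}$$
By Lemma A.6, the last bracket is at least $v_k/2-o(1)$. Thus
$$\mathrm{EV}\gtrsim\frac{p_Lv_k}{p_kv_L}\asymp\frac kL\gtrsim\min\Big\{1,\frac1{L\delta^{3/2}}\Big\}.$$

In both cases $\mathrm{opt}\le v_L+o(1)$. Lemma A.6 with $k=L$ gives $\mathrm{opt}\lesssim\delta^3$. ∎

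### A.6 Proof of Theorem 3.3

By homogeneity, we may normalize $\|Y_l\|_F^2=n$. Let $\beta_i$ be the Euclidean norm of row $i$ of $Y_l$. Let $\rho_i$ be its cosine with row $i$ of $W_l$, with $\rho_i=0$ for a zero row. Then $\frac1n\sum_i\beta_i^2=1$, and (1) gives $\frac1n\sum_i\rho_i^2\le1-\varepsilon+o(1)$. Define
$$\Phi_l(s)=\frac1n\sum_i\beta_i\,\kappa(\rho_is)\in[0,1].$$

*Propagation.* Suppose $h,h'$ are independent of $(W_l,Y_l)$, with $|h|=|h'|=1$ and $\langle h,h'\rangle=s$. Then
$$\langle\sigma(W_lh),\sigma(Y_lh')\rangle=\Phi_l(s)+o(1),\qquad\langle\sigma(Y_lh),\sigma(Y_lh')\rangle=\kappa(s)+o(1).$$
Indeed, invariance lets us rotate $(h,h')$ uniformly. Gram–Schmidt couples the rotated pair to $s$-correlated standard Gaussian vectors, at a Euclidean distance that is bounded in probability. This error is negligible because $\|Y_l\|_{\rm op}=o(\sqrt n)$. For the Gaussian pair the displayed values are the means, and the Poincaré inequality shows that the variances vanish.

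Let $\gamma_l$ and $\tilde\gamma_l$ be the images of $1$ and $0$ under $\Phi_l\circ\dots\circ\Phi_1$. By induction and homogeneity, $|g_l(x)|=1+o(1)$. For independent inputs $x,\tilde x$, up to $o(1)$,
$$\langle f_l(x),g_l(x)\rangle=\gamma_l,\qquad\langle f_l(\tilde x),g_l(x)\rangle=\tilde\gamma_l,\qquad\langle g_l(\tilde x),g_l(x)\rangle=q_l.$$
Invariance also shows that $|g_l(x)|^2$ has mean exactly one over the weights and the input. It is therefore uniformly integrable, and we may average these estimates over inputs. Up to $o(1)$, the variance of $g_l$ is $v_l$, its covariance with $f_l$ is $\gamma_l-\tilde\gamma_l$, and
$$\inf_\lambda\|f-\lambda g\|^2=1-\gamma_L^2 .$$

*The error.* Jensen's inequality on the Taylor coefficients gives $\kappa(s)^2\le\kappa(s^2)$. By Cauchy–Schwarz and then convexity,
$$\Phi_l(s)^2\le\frac1n\sum_i\kappa(\rho_i^2s^2)\le(1-\varepsilon)\kappa(s^2)+\varepsilon\kappa(0)+o(1).$$
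Hence both $1-\gamma_l^2$ and $1-\tilde\gamma_l^2$ are at least $\eta_l-o(1)$, where
$$\eta_0=0,\qquad\eta_{l+1}=(1-\varepsilon)T(\eta_l)+\varepsilon T(1).$$
This sequence is nondecreasing. While $\eta_l\le\varepsilon^{2/3}/4$, Lemma A.1 gives
$$\eta_{l+1}-\eta_l\ge\varepsilon\big(T(1)-\tfrac14\big)-\tfrac{\varepsilon}{24}\ge\tfrac\varepsilon3 .$$
Thus $\eta_l\ge\min\{l\varepsilon/3,\ \varepsilon^{2/3}/4\}$, which proves the lower bound.

For spectral initialization, the left singular vectors are uniformly distributed, so $\Phi_l(s)=\kappa(\sqrt{1-\varepsilon}\,s)+o(1)$. Since $\kappa'\le1$,
$$1-\gamma_{l+1}\le T(1-\gamma_l)+\varepsilon+o(1).$$
Using $T(u)\le u-0.3u^{3/2}$ and the monotonicity of $T$, induction gives $1-\gamma_L\lesssim\min\{L\varepsilon,\varepsilon^{2/3}\}$.

*The correlation.* Let $k=\lceil1/\delta\rceil$. The claim is trivial for $L\le k$, so assume $L>k$. For $l\ge k$ we have $\eta_l\ge c\delta^2$. For $s\in[0,1]$,
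$$|\Phi_{l+1}'(s)|\le\kappa'(s)\le1-\sqrt{1-s^2}/\pi .$$
Each layer after the $k$-th therefore contracts $|\gamma_l-\tilde\gamma_l|$ by a factor $1-c\delta+o(1)$.

Cauchy–Schwarz, applied to the covariance at layer $k$, gives $|\gamma_k-\tilde\gamma_k|\le v_k+o(1)$. The correlation at layer $L$ is thus at most
$$\frac{v_k}{v_L}e^{-c\delta(L-k)}+o(1)\lesssim(L\delta)^2e^{-cL\delta}\lesssim e^{-cL\delta/2}.\qquad∎$$

**Lemma A.8 (NLRA Is a Layerwise Rule).** Every rank-$r$ minimizer $Y$ of $\mathbb E_x|\sigma(Yx)-\sigma(W_lx)|^2$ satisfies $\|Y\|_{\rm op}/\|Y\|_F=o(1)$.

*Proof.* Let $P=UU^\top$ be a rank-$r$ projector whose range contains the rows of $Y$. Let $w_i$ be the rows of $W_l$, and put $\rho_i=\|Pw_i\|_2/\|w_i\|_2$.

As in Vodrahalli et al., optimizing one row at a time shows that row $i$ of $Y$ has length $\|w_i\|_2\kappa(\rho_i)$. It equals $\kappa(\rho_i)Pw_i/\rho_i$ when $\rho_i>0$. Moreover, $P$ maximizes $\sum_i\|w_i\|_2^2\kappa(\rho_i)^2$. The row lengths give $\|Y\|_F^2/n\ge\pi^{-2}-o(1)$.

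Fix a small $\theta>0$. Compare $P$ with the projector onto the range of $U'=U+\theta(I-P)G$, where $G$ is a fresh $n\times r$ matrix with $\mathcal N(0,1/n)$ entries. With high probability, $\|U'\|_{\rm op}^2\le1+9\theta^2$. Uniformly in $i$,
$$\|U'^\top w_i\|_2^2=\rho_i^2+\alpha\theta^2(1-\rho_i^2)+o(1).$$
The new cosines are therefore at least $\max\{\rho_i,\sqrt\alpha\theta\}-5\theta^2-o(1)$.

Let $\phi$ be the fraction of rows with $\rho_i\le\sqrt\alpha\theta/2$. The derivative of $\kappa^2$ lies in $[1/\pi,2]$ on $[0,1]$. Optimality of $P$ thus forces
$$\phi\sqrt\alpha\,\theta/(2\pi)\le10\theta^2+o(1).$$
These rows contribute at most $\phi+o(1)$ to $\|Y\|_{\rm op}^2/n$. The other rows form a matrix of operator norm at most $6/(\sqrt\alpha\theta)$. So $\|Y\|_{\rm op}^2/n\le C\theta/\sqrt\alpha+o(1)$. Let $\theta\to0$. ∎

### A.7 Proof of Theorem 3.5

The next lemma uses, in quantitative form, the observation that most neurons in a deep ReLU network are nearly always on or nearly always off (Balduzzi et al., 2017).

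**Lemma A.9 (Late Activations Are Nearly Low-Rank).** For $l\ge0$ and $\alpha\in(0,1)$, there is a projector $P$ of rank at most $\alpha n$, determined by $W_1,\dots,W_l$, such that
$$\|(I-P)f_l\|^2\lesssim\exp\big(-c(\alpha^2l)^{2/3}\big).$$

*Proof.* Put $A=(\alpha^2l)^{1/3}$ and $m=\lfloor c_1\alpha l/A\rfloor$, where $c_1$ is a small universal constant. We may assume that $A$ exceeds a large constant, since otherwise the bound is trivial. Then $1\le m\le l/2$ and $\alpha m\ge c_1A^2/2$.

Let $\zeta_k=f_k-\mu_k-D_kW_k(f_{k-1}-\mu_{k-1})$. Telescoping gives
$$f_l=\mu_l+M_{l,l-m}(f_{l-m}-\mu_{l-m})+\sum_{k=l-m+1}^lM_{l,k}\zeta_k .$$
For these $k$, let $I_k=\{i:|b_{k,i}|\le A\sqrt{v_{k-1}}\}$. Since $q_{k-1}\ge1/\pi$ and $v_{k-1}\asymp l^{-2}$, we have $|I_k|/n\lesssim A/l$.

Let $P$ project onto the span of:

- the vector $\mu_l$;
- the top $\lceil\alpha n/2\rceil$ left singular vectors of $M_{l,l-m}$;
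- the columns of each $M_{l,k}$ indexed by $I_k$.

Its rank is at most $(\alpha/2+Cc_1\alpha+o(1))n$. For small $c_1$, this is below $\alpha n$ with high probability.

By Lemma A.3 and $1/\alpha\le\sqrt l$, the second term of the decomposition leaves a squared residual
$$\lesssim\alpha^{-1}e^{-\alpha m/4}v_{l-m}\lesssim e^{-cA^2}.$$

For the sum, let $\zeta_k'$ be $\zeta_k$ with the coordinates in $I_k$ set to zero. In the Gaussian limit, given $b_{k,i}=b$, the $i$-th coordinate of $\zeta_k$ has mean zero and variance $H_{k-1}(b,v_{k-1})$. Hence $\langle\zeta_k',\mu_k\rangle=o(1)$, and (4) gives $|\zeta_k'|^2\le v_{k-1}e^{-A^2/2}+o(1)$.

Since $p_l\le p_k$, Lemma A.2(b) gives
$$\|(I-P)M_{l,k}\zeta_k\|\le\|M_{l,k}\zeta_k'\|\lesssim l^{-1}e^{-A^2/4}.$$
There are at most $l$ such terms, and the triangle inequality completes the proof. ∎

In Algorithm 2, $P_l$ minimizes $\|(I-P)f_{l-1}\|$ among projectors of its rank, and it is independent of $W_l$. By (2), up to $o(1)$,
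$$\|f_l-g_l\|^2\le\|f_{l-1}-P_lg_{l-1}\|^2\le\|(I-P_l)f_{l-1}\|^2+\|f_{l-1}-g_{l-1}\|^2 .$$
The first term on the right vanishes when $\alpha_l=1$. Otherwise Lemma A.9 bounds it, and replacing $l-1$ by $l$ in the exponent costs only a constant factor. Summing over $l$ proves Theorem 3.5. ∎
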